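# Simplified Analysis of Active Multi-Task Representation Learning via a Rank-One Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

When a representation is pretrained for a known target, the learner can choose how many samples to take from each source task. The main theorem of Wang et al. (2023) compares such choices: it gives an upper bound for sampling by the $L_1$-minimal relevance vector, and a lower bound for $L_2$ and passive sampling. We give a short proof of the lower bound, at its stated rate, from one Gaussian posterior. It uses no packing and no information inequality. The same proof shows that the upper bound is false on the class of tasks for which it was stated. We prove that bound, without its logarithm, on a smaller class where $L_1$ sampling still beats both baselines. Finally, when the relevance vector is unknown, we obtain the sample complexity announced by Wang et al. with a modified Lasso algorithm.

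## 1 Introduction

Multi-task representation learning (MTRL) learns features from data-rich source tasks, so that a target task needs only a few labels. Du et al. (2021) and Tripuraneni et al. (2021) analysed it under passive sampling. Chen et al. (2022) made the sampling active: they write the target as a linear combination $\nu$ of the sources, and sample according to the combination of least $L_2$ norm.

Wang et al. (2023) proposed the $L_1$ norm instead. Consider $T$ sources, $N$ source samples, input dimension $d$, feature dimension $k$ and noise variance $\sigma^2$. Suppose that the matrix of source heads has least singular value at least $\sigma_k$. Their main theorem (Theorem 3.7) states that the $L_1$-minimal combination is $k$-sparse and that, with probability $1-\delta$, the excess risks satisfy

$$ER_{L_1}\lesssim \sigma^2\Big(kd\ln\frac NT+kT+\ln\frac1\delta\Big)\frac{k}{\sigma_k^2N},\tag{1}$$

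$$\underline{ER}_{L_2},\ \underline{ER}_{\rm passive}\gtrsim\frac{\sigma^2dT}{\sigma_k^2N}.\tag{2}$$

Here underlining denotes minimax risk. Their argument for (2) uses the metric entropy of the Grassmannian, a joint packing of representations and heads, Fano's inequality, and an alignment step that converts source error into target error. Their argument for (1) imports a source-error bound from Chen et al. (2022). We know of no other proof.

We observe that only one direction of the representation needs to be unknown. Perturbing that direction turns the lower bound into a question about ordinary linear regression.

### 1.1 Our Contributions

- We prove (2) from one short lemma, for every sampling strategy and even when an oracle chooses the target head. The rate is truncated at a constant, as it must be, since the zero predictor has bounded risk. (Section 3.1)

- Because "every strategy" includes $L_1$, **inequality (1) is false as printed, so the theorem cannot be proved verbatim.** We prove it for all task matrices with the squared $L_1$ norm of the relevance vector in place of $k/\sigma_k^2$. This gives (1) itself, and the separation for $T\gg k^2$, when the singular value condition is met by some $k$ of the sources. (Section 3.1)

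- For unknown relevance, we derive the sample complexity of their Theorem 3.10 without a restricted eigenvalue condition. This also requires a correction, namely a change to the algorithm. (Section 3.2)

The only probabilistic results that we import are the two textbook facts in Appendix B.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix with $k$ rows, $\sigma_{\min}$ is its $k$-th singular value. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the $\Theta(1)$ bounds in our assumptions, and $C$ is a large enough constant of this kind. The notation $\widetilde O$ also hides logarithms.

### 2.2 Problem Setup

**Data Generation.** Tasks $1,\dots,T$ are sources and task $T+1$ is the target. Task $t$ yields independent samples
$$y=x^\top\theta_t+z,\qquad \theta_t=B^*w_t^*,\qquad z\sim\mathcal N(0,\sigma^2),$$
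where $z$ is independent of $x$ and $B^*\in\mathbb R^{d\times k}$ has orthonormal columns. Stacking $n_t$ samples gives $Y_t=X_t\theta_t+Z_t$. Put
$$\hat\Sigma_t=X_t^\top X_t/n_t,\qquad W^*=[w_1^*,\dots,w_T^*],\qquad M=B^*W^*.$$
An *instance* is a triple $(B^*,W^*,w^*_{T+1})$.

**Assumption 2.1** (inputs). The inputs of task $t$ are centered and $\rho^2$-sub-Gaussian, with $\rho\ge1$. All eigenvalues of their covariance $\Sigma_t$ are $\Theta(1)$.

**Assumption 2.2** (dimensions and diversity). We have $d>T\ge k$, $d\ge4k$ and $\operatorname{rank}W^*=k$.

These are the assumptions of Wang et al., with $d\ge4k$ standing for their $d\gg k$.

**Training.** The learner computes
$$(\hat B,\hat W)\in\arg\min_{B\in\mathbb R^{d\times k},\,W\in\mathbb R^{k\times T}}\ \sum_{t=1}^T\|Y_t-X_tBw_t\|^2,\tag{3}$$
with $\hat B$ normalized to have orthonormal columns. Wang et al. display weights $1/n_t$ in this objective, but their proof of (1) invokes the guarantee of Chen et al. (2022) for the unweighted objective (3). Our upper bounds concern (3). Our lower bounds cover any training rule.

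**Goal.** We want a small excess risk on the target,
$$ER(\hat B,\hat w)=\|\Sigma_{T+1}^{1/2}(\hat B\hat w-\theta_{T+1})\|^2\asymp\|\hat B\hat w-\theta_{T+1}\|^2 .$$

### 2.3 Sampling Strategies

Let $\mathcal V=\{\nu\in\mathbb R^T:W^*\nu=w^*_{T+1}\}$, and let $\nu^{(p)}$ minimize $\|\nu\|_p$ over $\mathcal V$. Fix $\delta\in(0,1)$ and a floor $\underline N\ge C\rho^4(d+\ln(T/\delta))$.

**Definition 2.3** (strategy). A *strategy* chooses sample sizes $n_t\ge\underline N$ with $\sum_{t\le T}n_t=N$, as a function of $\mathcal V$. The *passive* strategy takes $n_t=N/T$. The $L_p$ strategy takes
$$n_t=\max\{c\,|\nu^{(p)}(t)|^p,\ \underline N\},$$
where $c$ is determined by the budget. As in Wang et al., we ignore rounding.

## 3 Main Results

### 3.1 When Does $L_1$ Sampling Win? The Case of Known $\nu$

With $\nu^{(1)}$ known, the $L_1$ learner has risk $ER_{L_1}=ER(\hat B,\hat W\nu^{(1)})$. We compare strategies on two classes of $k\times T$ matrices:
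$$\Gamma(\sigma_k)=\{W:\sigma_{\min}(W)\ge\sigma_k\},$$
$$\Gamma^\circ(\sigma_k)=\{W:\text{some $k$ columns of $W$ form a matrix with }\sigma_{\min}\ge\sigma_k\}.$$
The first is the class used by Wang et al., and it contains the second.

**Definition 3.1** (minimax lower bound). A strategy has *minimax risk at least $r$* on a class if there is a family of instances with the following properties.

- All members have $W^*$ in the class, $1\le\|w^*_{T+1}\|\le4$, and the same set $\mathcal V$.
- With probability at least $1-\delta$ over the source inputs, the following holds. For every rule computing $\hat B$ from the source data and $\mathcal V$, some member has $\min_{\hat w}ER(\hat B,\hat w)\ge r$ with probability at least $1-e^{-d}$ over the noise.

In particular, on those inputs the worst-case expected risk of every estimator is at least $r/2$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, with $\|w^*_{T+1}\|=\Theta(1)$ and $N\ge2T\underline N$. Write*
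$$r(\tau)=\min\Big\{1,\frac{\sigma^2d\,\tau}{\sigma_k^2N}\Big\}.$$

*(a) The minimizer $\nu^{(1)}$ can be chosen $k$-sparse. For any choice, with probability at least $1-\delta$,*
$$ER_{L_1}\lesssim\sigma^2\Big(kd+\ln\frac1\delta\Big)\frac{\|\nu^{(1)}\|_1^2}{N}.$$
*If $W^*\in\Gamma^\circ(\sigma_k)$, then $\|\nu^{(1)}\|_1^2\lesssim k/\sigma_k^2$, so (1) holds.*

*(b) On $\Gamma(\sigma_k)$, every strategy has minimax risk $\gtrsim r(T)$.*

*(c) Let $T\ge2k$. On $\Gamma^\circ(\sigma_k)$, the passive and $L_2$ strategies have minimax risk $\gtrsim r(T)$ if $k\ge2$, and $\gtrsim r(\sqrt T)$ if $k=1$.*

Thus, for $N\ge\sigma^2dT/\sigma_k^2$ and $\ln(1/\delta)\lesssim kd$, the $L_1$ strategy beats both baselines in the worst case over $\Gamma^\circ(\sigma_k)$ once $T\ge Ck^2$.

**Corollary 3.3.** *Inequality (1) does not hold throughout $\Gamma(\sigma_k)$.*

**Discussion.** The proofs are in Appendix C. The faulty step in Wang et al. is their Lemma D.8, which uses $\|W^*\nu^{(1)}\|\ge\sigma_{\min}(W^*)\|\nu^{(1)}\|$. This inequality is valid on the row space of $W^*$, but $\nu^{(1)}$ need not lie there. For example, take $k=1$, $W^*=\sigma_kT^{-1/2}(1,\dots,1)$ and $w^*_{T+1}=1$. Then $\|\nu^{(1)}\|_1^2=T/\sigma_k^2$. All sources are the same task, so choosing among them cannot help. Remark C.3 shows that the factor $\|\nu^{(1)}\|_1^2$ in (a) is necessary for every $\mathcal V$.

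### 3.2 Algorithm and Theory for Unknown $\nu$

As in Theorem 3.10 of Wang et al., we now assume $\Sigma_t=I$ for all $t$. The learner knows $\sigma$, $\rho$, and bounds $0<\sigma_k\le\sigma_{\min}(W^*)$ and $R\ge\|w^*_{T+1}\|$. For an accuracy $\varepsilon\le R$, set
$$J=\lceil\log_2(4R/\varepsilon)\rceil,\qquad \varepsilon_j=2^{J-j-1}\varepsilon,\qquad \ell=\ln(TJ/\delta),\qquad \eta=\frac{\sigma_k}{4\sqrt T},$$
$$D=C\sigma^2(kd+\ell),\qquad \underline N=4C\Big(\rho^4+\frac{\sigma^2}{\sigma_k^2}\Big)d(k+\ell),\qquad n_0=C\Big(\rho^4+\frac{\sigma^2}{\varepsilon^2}\Big)(k+\ell).$$

> **Algorithm 1.** Start with $n_t=\underline N$. For $j=1,\dots,J$, using fresh samples at every step:
>
> 1. Draw $n_t$ samples from each source $t$ and compute $\hat B$ by (3).
> 2. With $\hat B$ fixed, fit least-squares heads $\hat V=[\hat v_1,\dots,\hat v_T]$ on $\underline N$ samples per source, and $\hat v_{T+1}$ on $n_0$ target samples. If $j=J$, return $(\hat B,\hat v_{T+1})$.
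> 3. Put $\zeta=\varepsilon_j/12$. Find the least $s\ge0$ for which the Lasso program $\min_{\|\nu\|_1\le s}\|\hat v_{T+1}-\hat V\nu\|$ has value at most $\zeta+\eta s$. Let $\hat\nu$ solve it.
> 4. Set $n_t=\underline N+\big\lceil Ds\,(|\hat\nu(t)|+s/T)/\zeta^2\big\rceil$.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold with $\Sigma_t=I$. With probability at least $1-\delta$, Algorithm 1 achieves $ER\le\varepsilon^2$ using*
$$\widetilde O\Big(\sigma^2kd\,\|\nu^{(1)}\|_1^2\,\varepsilon^{-2}+Tkd\,(\rho^4+\sigma^2/\sigma_k^2)\Big)$$
*source samples and $\widetilde O(\sigma^2k\varepsilon^{-2}+\rho^4k)$ target samples.*

**Discussion.** The leading terms are those of Wang et al. With $\sigma_k=\sigma_{\min}(W^*)$, their additive terms are at least of order $Tk^3d(\rho^4+\sigma^2/\sigma_k^2)$ and $\rho^4k$, so ours are no larger, up to logarithms. The proof (Appendix D) never needs $\hat\nu$ to be close to $\nu^{(1)}$, because the uniform share $s/T$ in Step 4 absorbs the error in $\hat V$. The price is that the allocation is not sparse. Remark D.2 shows that their two-phase algorithm does not have the stated guarantee.

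## 4 Conclusion

A rank-one perturbation gives the lower bounds for active MTRL, and the basic inequality of least squares gives the upper bounds. Together they show that $\|\nu^{(1)}\|_1$ governs the cost of source data, up to a factor $k$. The worst-case advantage of $L_1$ sampling holds when some $k$ sources are diverse on their own. It does not follow from diversity of the whole collection.

## A Related Work

**Lower bounds.** Tripuraneni et al. (2021), Niu et al. (2024) and Cai et al. (2026) study the minimax error in the shared subspace. Closest to Lemma C.2 is the bound of Niu et al., who use a packing of the sphere to obtain a rate governed by the least eigenvalue of $\sum_tn_tw_t^*w_t^{*\top}$. As Wang et al. point out, a subspace bound does not directly bound the target risk. Bounding minimax risk through a Gaussian prior is classical (Lehmann & Casella, 1998, Chapter 5). What we add is the reduction in Lemma C.2, which preserves $\mathcal V$, and the task matrices to which we apply it.

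**Upper bounds.** Lemma C.1 combines the standard analysis of reduced-rank regression (Bunea et al., 2011) with the rescaling by $\sqrt{n_t}$ of Chen et al. (2022). The $L_1$ strategy, its budget calculation and the sparsity claim are from Wang et al. The link between $L_1$ minimization and optimal allocation goes back to Elfving (1952); see also Sagnol & Pauwels (2018). Chen et al. (2023) use optimal design for active MTRL.

**Unknown relevance.** Sampling in stages appears in both Chen et al. (2022) and Wang et al. Step 3 of Algorithm 1 is the constrained Lasso of Tibshirani (1996). Letting its tolerance grow with the $L_1$ radius is an idea of Rosenbaum & Tsybakov (2010).

## B Technical Tools

**Fact B.1** (Vershynin, 2018, Theorem 4.6.1). Let $a\in(0,1)$ and $n\ge C\rho^4a^{-2}(p+\ln(1/\delta))$. The empirical second moment $\hat\Sigma$ of $n$ independent, centered, isotropic, $\rho^2$-sub-Gaussian vectors in $\mathbb R^p$ satisfies $\|\hat\Sigma-I\|\le a$ with probability at least $1-\delta$.

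After whitening and a union bound, the event
$$\mathcal E=\{\tfrac12\Sigma_t\preceq\hat\Sigma_t\preceq2\Sigma_t\text{ for all }t\le T\}$$
has probability at least $1-\delta/2$ whenever all $n_t\ge\underline N$.

**Fact B.2** (Vershynin, 2018, Theorem 7.3.1; Boucheron et al., 2013, Theorem 5.6). Let $G$ be a centered Gaussian $p\times q$ matrix whose covariance, as a vector, is $\preceq b^2I$. Then $\mathbb E\|G\|\le b(\sqrt p+\sqrt q)$. If $F$ is 1-Lipschitz for $\|\cdot\|_F$, then $F(G)\le\mathbb EF(G)+b\sqrt{2\ln(1/\delta)}$ with probability at least $1-\delta$.

The cited statements have covariance exactly $b^2I$. The first extends by adding an independent Gaussian matrix and applying Jensen's inequality. The second extends by writing $G$ as a $b$-Lipschitz linear image of a standard Gaussian.

## C Proof of Theorem 3.2

### C.1 Upper bound

**Lemma C.1.** *Let all $n_t\ge\underline N$. With probability at least $1-\delta$, the solution of (3) satisfies*
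$$\|(\hat B\hat W-M)\nu\|^2\lesssim\sigma^2\Big(kd+\ln\frac1\delta\Big)\sum_t\frac{\nu(t)^2}{n_t}\qquad\text{for all }\nu\in\mathbb R^T.$$

**Proof of Lemma C.1.** Fix inputs in $\mathcal E$. Let $\Delta$ and $G$ be the $d\times T$ matrices with columns $\sqrt{n_t}(\hat B\hat w_t-\theta_t)$ and $X_t^\top Z_t/\sqrt{n_t}$. Then $\operatorname{rank}\Delta\le2k$, and $G$ is centered Gaussian with covariance $\preceq C\sigma^2I$. Comparing the objective (3) at its minimizer and at the truth gives
$$\|\Delta\|_F^2\lesssim\sum_t\|X_t(\hat B\hat w_t-\theta_t)\|^2\le2\langle G,\Delta\rangle\le2F(G)\|\Delta\|_F,$$
where $F(G)=\sup\{\langle G,A\rangle:\operatorname{rank}A\le2k,\ \|A\|_F\le1\}$.

The function $F$ is 1-Lipschitz and $F(G)\le\sqrt{2k}\,\|G\|$. Since $T<d$, Fact B.2 gives $\|\Delta\|_F^2\lesssim\sigma^2(kd+\ln(1/\delta))$ with probability at least $1-\delta/2$. Finally, $(\hat B\hat W-M)\nu=\Delta\tilde\nu$, where $\tilde\nu(t)=\nu(t)/\sqrt{n_t}$. ∎

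**Proof of Theorem 3.2(a).** Take an $L_1$ minimizer $\nu$ of smallest support. If its support has more than $k$ elements, some nonzero $h\in\ker W^*$ is supported within it. The function $x\mapsto\|\nu+xh\|_1$ is affine on both sides of $0$, with the same slope, until a coordinate vanishes. By optimality the slope is zero. Moving until a coordinate vanishes gives a minimizer of smaller support, a contradiction.

For the $L_1$ strategy, $N\le c\|\nu^{(1)}\|_1+T\underline N$, so $c\ge N/(2\|\nu^{(1)}\|_1)$. Hence
$$\sum_t\frac{\nu^{(1)}(t)^2}{n_t}\le\frac{\|\nu^{(1)}\|_1}{c}\le\frac{2\|\nu^{(1)}\|_1^2}{N}.$$
Since $M\nu^{(1)}=\theta_{T+1}$, Lemma C.1 gives the risk bound.

If $W^*\in\Gamma^\circ(\sigma_k)$, solve $W^*\nu=w^*_{T+1}$ using only the $k$ distinguished columns. Then $\|\nu^{(1)}\|_1\le\|\nu\|_1\le\sqrt k\,\|w^*_{T+1}\|/\sigma_k$. ∎

### C.2 Lower bounds

**Lemma C.2.** *Fix $W=[w_1,\dots,w_T]$ of rank $k$, a vector $w\in\mathbb R^k$ and a unit vector $u\in\mathbb R^k$. There is a distribution on instances of the form $(B^*,SW,Sw)$, with $I\preceq S\preceq\sqrt2I$, that has the following property. For any sample sizes, any inputs in $\mathcal E$, and any rule computing $\hat B\in\mathbb R^{d\times k}$ from the source data,*
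$$\min_{\hat w}ER(\hat B,\hat w)\gtrsim(u^\top w)^2\min\Big\{1,\frac{\sigma^2d}{\mathcal I}\Big\},\qquad\text{where }\ \mathcal I=\sum_tn_t(u^\top w_t)^2,$$
*with probability at least $1-e^{-d}$ over the instance and the noise.*

**Proof of Lemma C.2.**

**Step 1: Perturb one direction.** For $g\in\mathbb R^{d-k}$, put
$$A=\begin{pmatrix}I_k\\ gu^\top\end{pmatrix},\qquad S=(A^\top A)^{1/2}=(I+\|g\|^2uu^\top)^{1/2},\qquad B^*=AS^{-1}.$$
Then $B^*$ has orthonormal columns, and $I\preceq S\preceq\sqrt2I$ when $\|g\|\le1$. The instance $(B^*,SW,Sw)$ has
$$\theta_t=\begin{pmatrix}w_t\\(u^\top w_t)\,g\end{pmatrix},\qquad\theta_{T+1}=\begin{pmatrix}w\\(u^\top w)\,g\end{pmatrix}.$$
So the source data follow a linear regression with parameter $g$.

**Step 2: Compute the posterior.** Draw $g\sim\mathcal N(0,I/(2d))$, and let $X_t'$ consist of the last $d-k$ columns of $X_t$. Given the data, $g$ is Gaussian with inverse covariance
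$$2dI+\sigma^{-2}\sum_t(u^\top w_t)^2X_t'^\top X_t'\ \preceq\ pI,\qquad p=2d+C\mathcal I/\sigma^2 .$$

**Step 3: Project away the learned features.** Let $m=d-2k\ge d/2$. The lower $(d-k)\times k$ block of $\hat B$ has rank at most $k$. We can therefore choose, from the data, an $m\times(d-k)$ matrix $Q$ with orthonormal rows that annihilates this block. For every $\hat w$,
$$\|\hat B\hat w-\theta_{T+1}\|\ge|u^\top w|\,\|Qg\|.$$
Given the data, $Qg$ is Gaussian with covariance $\succeq I/p$, so its density is at most $(p/2\pi)^{m/2}$. A ball of radius $a$ in $\mathbb R^m$ has volume at most $(2\pi ea^2/m)^{m/2}$. Multiplying the two bounds gives
$$\Pr\big(\|Qg\|^2\le e^{-9}m/p\big)\le e^{-4m}\le e^{-2d}.$$

By Markov's inequality, $\Pr(\|g\|\le1)\ge1/2$. Conditioning on this event gives the required distribution, and raises the failure probability to at most $2e^{-2d}\le e^{-d}$. Finally, $m/p\gtrsim\min\{1,\sigma^2d/\mathcal I\}$. ∎

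**Proof of Theorem 3.2(b) and (c).** Multiplying $W$ and $w$ by $S\succeq I$ preserves membership in $\Gamma(\sigma_k)$ and in $\Gamma^\circ(\sigma_k)$. It also preserves $\mathcal V$. Thus a strategy uses the same sample sizes on all instances of Lemma C.2, and knowing $\mathcal V$ reveals nothing about $g$. A probability bound that holds on average over these instances holds for one of them. It remains to choose $(W,w,u)$ with $1\le\|w\|\le\sqrt5$ and to bound $\mathcal I$.

*Part (b).* Let $W/\sigma_k$ have orthonormal rows, the first being $T^{-1/2}(1,\dots,1)$. Let $w=u=e_1$. Then $u^\top w=1$, and $\mathcal I=\sigma_k^2N/T$ for every allocation.

*Part (c), $k\ge2$.* Take
$$W=\sigma_k\Big[\,I_k\ \Big|\ \frac{e_1+e_2}{\sqrt T},\dots,\frac{e_1+e_2}{\sqrt T}\,\Big],\qquad w=e_1+\frac{T-k}{T}(e_1+e_2),\qquad u=e_2 .$$
Then $W\in\Gamma^\circ(\sigma_k)$ and $u^\top w\ge1/2$. The vector $W^\top e_1/\sigma_k^2$ solves $W\nu=w$ and lies in the row space of $W$, so it equals $\nu^{(2)}$. Its second coordinate is zero. Both strategies therefore have $n_2\le N/T$, and
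$$\mathcal I\le\sigma_k^2(n_2+N/T)\le2\sigma_k^2N/T.$$

*Part (c), $k=1$.* Take $W=\sigma_k(1,T^{-1/4},\dots,T^{-1/4})$ and $w=u=1$. Here $\nu^{(2)}$ is proportional to $W^\top$, and $\|W\|^2\ge\sigma_k^2\sqrt T$. Both strategies therefore have $n_1\le N/\sqrt T$, and $\mathcal I\le2\sigma_k^2N/\sqrt T$. ∎

### C.3 Consequences

**Proof of Corollary 3.3.** Take standard Gaussian inputs, $\sigma=\sigma_k=1$, $\delta=1/10$, $d=4T$, $\underline N=Cd$ and $N=T^2\underline N$. Apply Lemma C.2 to the triple in part (b), and average over the inputs as well. This gives one fixed instance on which $ER_{L_1}\gtrsim dT/N$ with probability at least $1-\delta-e^{-d}>\delta$. The right side of (1) is $O(k^2d\ln T/N)$. Hence (1) fails once $T/\ln T$ exceeds a constant multiple of $k^2$.

Ties among $L_1$ minimizers are not the cause. For $k=1$, the matrix $W=T^{-1/2}(2,1,\dots,1)$ has a unique minimizer and still gives $\mathcal I\le4N/T$. ∎

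**Remark C.3.** Let $W$ have rank $k$ and let $w\ne0$. Linear programming duality gives $u_0$ with $u_0^\top w=\|\nu^{(1)}\|_1$ and $|u_0^\top w_t|\le1$ for all $t$. For large $N$, Lemma C.2 with $u=u_0/\|u_0\|$ gives the lower bound $\Omega(\sigma^2d\,\|\nu^{(1)}\|_1^2/N)$ for every strategy. So, for $\ln(1/\delta)\lesssim kd$, part (a) is sharp up to a factor $k$ for each solution set $\mathcal V$.

## D Proof of Theorem 3.4

Throughout, $P=I-\hat B\hat B^\top$.

**Lemma D.1.** *Fix $\hat B$ with orthonormal columns. Fit a least-squares head $\hat v_t$ on $n\ge C\rho^4(k+\ln(1/\delta))$ fresh samples of task $t$. With probability at least $1-\delta$,*
$$\|\hat v_t-\hat B^\top\theta_t\|\lesssim(\rho^2\|P\theta_t\|+\sigma)\sqrt{\frac{k+\ln(1/\delta)}{n}} .$$

**Proof of Lemma D.1.** Put $H=\hat B^\top\hat\Sigma_t\hat B$. Since $\hat B^\top P=0$,
$$\hat v_t-\hat B^\top\theta_t=H^{-1}\hat B^\top(\hat\Sigma_t-I)P\theta_t+H^{-1}\hat B^\top X_t^\top Z_t/n .$$
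Apply Fact B.1 on the span of $\hat B$ and $P\theta_t$, which has dimension at most $k+1$. This gives $H\succeq I/2$ and bounds the first term. Given $X_t$, the second term is centered Gaussian with covariance $\sigma^2H^{-1}/n$, so Fact B.2 bounds it. ∎

**Proof of Theorem 3.4.** Apply Lemmas C.1 and D.1 to each fit, conditionally on the past, with failure probability $\delta/(3TJ)$. With probability at least $1-\delta$, all their conclusions hold. We work on this event.

**Step 1: The source heads.** In every stage $P\hat B=0$, so
$$\|PM\nu\|^2\le D\sum_t\nu(t)^2/n_t\qquad\text{for all }\nu.\tag{4}$$
As $n_t\ge\underline N\ge4D/\sigma_k^2$, we get $\|PM\|\le\sigma_k/2$. Put $V=\hat B^\top M$, so that $M=\hat BV+PM$. Weyl's inequality gives $\sigma_{\min}(V)\ge\sigma_k/2$. Thus $V$ and $M$ both have rank $k$, and $\ker V=\ker M$. Since $d>T$, Lemma D.1 shows that every column of $\hat V-V$ has norm at most $\eta$.

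**Step 2: Each stage halves the error.** We show by induction that $\|P\theta_{T+1}\|\le\varepsilon_j$ in stage $j$. This holds for $j=1$, because $\varepsilon_1\ge R$. Assume it in stage $j$. Since $\varepsilon\le2\varepsilon_j$ and $\hat B^\top\theta_{T+1}=V\nu^{(1)}$, Lemma D.1 gives
$$\|\hat v_{T+1}-V\nu^{(1)}\|\le\varepsilon_j/12=\zeta.\tag{5}$$
Suppose $j<J$. By (5) and Step 1, $\|\hat v_{T+1}-\hat V\nu^{(1)}\|\le\zeta+\eta\|\nu^{(1)}\|_1$, so $s\le\|\nu^{(1)}\|_1$. Also,
$$\|V(\nu^{(1)}-\hat\nu)\|\le\zeta+\|\hat v_{T+1}-\hat V\hat\nu\|+\eta s\le2\zeta+2\eta s .$$
Split $V(\nu^{(1)}-\hat\nu)$ into two vectors of norms at most $2\zeta$ and $2\eta s$. Let $h_1,h_2$ be their least-norm preimages under $V$. By Step 1,
$$\theta_{T+1}=M(\hat\nu+h_1+h_2),\qquad\|Mh_1\|\le\|Vh_1\|+\tfrac{\sigma_k}{2}\|h_1\|\le4\zeta,\qquad\|h_2\|\le s/\sqrt T .$$
The new sample sizes satisfy $n_t\ge Ds|\hat\nu(t)|/\zeta^2$ and $n_t\ge Ds^2/(T\zeta^2)$. So, in stage $j+1$, inequality (4) bounds both $\|PM\hat\nu\|$ and $\|PMh_2\|$ by $\zeta$. (If $s=0$, both vectors vanish.) In that stage, therefore, $\|P\theta_{T+1}\|\le6\zeta=\varepsilon_{j+1}$.

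**Step 3: Accuracy and cost.** In stage $J$, the induction and (5) give
$$ER=\|P\theta_{T+1}\|^2+\|\hat v_{T+1}-\hat B^\top\theta_{T+1}\|^2\le2\varepsilon_J^2\le\varepsilon^2 .$$
The allocation computed in stage $j$ totals at most $T(\underline N+1)+2Ds^2/\zeta^2$, where $s\le\|\nu^{(1)}\|_1$. Summing the geometric series and adding the head fits gives $O(D\|\nu^{(1)}\|_1^2\varepsilon^{-2}+JT\underline N)$ source samples. The number of target samples is $Jn_0$. ∎

**Remark D.2** (why the algorithm is changed). The two-phase algorithm of Wang et al. uses a floor and a Lasso penalty $\lambda$ that do not depend on $\varepsilon$. Take standard Gaussian inputs, $k=T=2$, $W^*=I_2$ and $w^*_3=(1,\lambda/2)$. Their formula, with all scale parameters equal to $1$, gives $\lambda=1/96$.

Without noise, their Lasso returns $(1-\lambda,0)$, and the optimality condition for the zero coordinate is strict. So, for small $\sigma>0$, we have $\hat\nu(2)=0$ with probability close to one. Task 2 then receives only the floor.

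Since $T=k$, the columns of $\hat B$ span the two ordinary least-squares estimates $\hat\theta_1,\hat\theta_2$. As $\varepsilon\to0$, the first converges to $\theta_1$, while the second keeps a fixed law with a density. The distance from $\theta_3$ to their span thus converges in law to $\frac\lambda2\operatorname{dist}(\theta_2,\operatorname{span}(\theta_1,\hat\theta_2))$, which is almost surely positive. Hence, for small $\varepsilon$, the bound $ER\le\varepsilon^2$ fails with probability close to one.
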